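# Optimal estimation of the objective general index in high dimensional settings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The objective general index combines $p$ variables with weights obtained by diagonal scaling of their covariance matrix. We determine how many normal observations are needed to estimate these weights. Let $d=\min(p,\rho^{-2})$, where $\rho$ is the smallest correlation between a variable and the index. The minimax risk for the largest relative error is of order $\min\{1,\sqrt{d\log p/n}\}$ for every sample size $n$, including $n\ll p$. The sample objective weight is not optimal, since its risk contains an additional term of exact order $d^{3/2}/n$. For unrestricted covariance it needs $n\gg p^{3/2}$, whereas a corrected estimator needs only $n\gg p\log p$. The order $p\log p$ is critical even for a single weight: below it, no estimator is guaranteed to come within a factor $p^{1/2-\varepsilon}$ of the truth.

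## 1 Introduction

A league table of universities or regions is usually published together with the weights of its attributes. The objective general index (OGI) of Sei [11] derives such weights from the covariance matrix alone. It requires all weighted variables to have the same covariance with their sum. The same equation defines the equal risk contribution portfolio in finance [7].

The weights are interpreted one by one, for example in variable selection. We therefore ask how large a sample makes each of them reliable.

Bando, Sei and Yata [1] studied the sample weight under the Euclidean norm of the relative errors. With the true weights normalized to one, they obtained consistency if $p\operatorname{tr}(\Sigma)/n\to0$, and a tail bound governed by $p^2\max_i\sigma_{ii}/n$. These conditions always require $n\gg p$, and they require $n\gg p^2$ when the variances are of order one. The journal version also treats $p/n\to0$ under additional conditions. Sei [12] predicted inconsistency for $n\asymp p$ by the replica method and left the case $n\ll p$ open. An improved estimator for fixed $p$ is given in [13]. For the scaling of random matrices with positive entries, see [6].

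In this paper we optimize over all estimators, taking the largest relative error as the loss. We find the minimax risk and the maximum risk of the sample weight, up to absolute constants, with no condition on the eigenvalues or on $n/p$. The two sample size requirements differ by a power of the dimension. If every variable has correlation bounded away from zero with the index, then $n\gg\log p$ is enough. In general, $n\gg p$ is not enough even for one weight.

A related literature reduces the bias of smooth functionals [3, 5, 19]. Its bounds involve derivatives with respect to a norm in which the sample covariance is accurate, usually the operator norm. The weights are not uniformly smooth in this sense. At $\Sigma=I$, a perturbation of operator norm $O(p^{-1/2})$ can change a weight by a constant factor, and the sampling error is larger than this when $n\ll p^2$. We instead control all coordinates of all terms of a stochastic expansion together. The bias is cancelled with complex noise, an idea that goes back to Stefanski [14].

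Section 2 defines the loss and the estimator, and Section 3 states the results. The proofs are in Section 4, and Section 5 lists remaining questions.

## 2 Problem setting

Products, powers and quotients of vectors are taken element-wise, and $\mathbf 1$ is the all-one vector. A symmetric matrix $A$ is *strictly copositive* if $v^\top Av>0$ for every nonzero $v\ge0$.

**Lemma 1** ([8]). *If $A$ is positive semi-definite and strictly copositive, then $Av=\mathbf 1/v$ has a unique positive solution.*

Let $x_{(1)},\dots,x_{(n)}$ be independent copies of $x\sim N(0,\Sigma)$, where $\Sigma=(\sigma_{ij})$ is such a matrix of order $p\ge2$. Put $S=n^{-1}\sum_tx_{(t)}x_{(t)}^\top$.

**Definition 1** ([11]). The *objective weight* $w$ and the *sample objective weight* $\hat w$ are the positive solutions of
$$\Sigma w=\mathbf 1/w,\qquad S\hat w=\mathbf 1/\hat w .$$
The OGI is $w^\top x$. If the second equation has no positive solution, we put $\hat w=0$.

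A positive solution $\hat w$ minimizes the strictly convex function $v^\top Sv/2-\sum_i\log v_i$, so it is unique.

The OGI has variance $p$, and $\operatorname{corr}(x_i,w^\top x)^{-2}=pw_i^2\sigma_{ii}$. Define the *effective dimension*
$$d(\Sigma)=\min\Big\{p,\ \max_i\operatorname{corr}(x_i,w^\top x)^{-2}\Big\}.$$
For real $d\in[2,p]$, let $\mathcal F(p,d)$ be the set of $\Sigma$ with $d(\Sigma)\le d$. The class $\mathcal F(p,p)$ is unrestricted. The maximum risk of an estimator $\check w$ is
$$\mathcal R(\check w)=\sup_{\Sigma\in\mathcal F(p,d)}\mathrm E\min\Big\{1,\Big\|\frac{\check w}{w}-\mathbf 1\Big\|_\infty\Big\}.$$

We now introduce the corrected estimator. Define complex numbers $a_1,\dots,a_n$, indexed modulo $n$, by
$$\prod_{t=1}^n(1+a_tz)=\sum_{k=0}^n\frac{z^k}{k!}.\tag{1}$$

**Definition 2.** For $j=1,\dots,n$, put $S_j=\sum_ta_{t+j}x_{(t)}x_{(t)}^\top$. Among the solutions $v\in\mathbb C^p$ of
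$$S_jv=\mathbf 1/v,\qquad \max_i|\arg v_i|\le\pi/6,\tag{2}$$
let $v^{(j)}$ minimize $\sum_i\operatorname{Re}(S_j)_{ii}|v_i|^2$. Put $v^{(j)}=0$ if there is no unique minimizer. The *corrected objective weight* is
$$\tilde w=\frac1n\sum_{j=1}^n\operatorname{Re}v^{(j)}.$$

This estimator has no tuning parameter and does not use $d$. The ratios $\hat w/w$ and $\tilde w/w$, and the number $d(\Sigma)$, are unchanged when the variables are rescaled. In studying these two estimators we may therefore assume the *equisum* property $\Sigma\mathbf 1=\mathbf 1$, as in [1].

## 3 Main results

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\asymp$ for equality up to such constants.

**Theorem 1.** *For all $n\ge1$ and $2\le d\le p$,*
$$\inf_{\check w}\mathcal R(\check w)\asymp\mathcal R(\tilde w)\asymp\min\Big\{1,\sqrt{\frac{d\log p}{n}}\Big\},\tag{3}$$
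*where the infimum is over all estimators, and*
$$\mathcal R(\hat w)\asymp\min\Big\{1,\sqrt{\frac{d\log p}{n}}+\frac{d^{3/2}}{n}\Big\}.\tag{4}$$

The following conditions are thus necessary and sufficient for the maximum risk to vanish.

| Class | Sample weight | Optimal estimator |
|---|---|---|
| all covariance matrices | $n\gg p^{3/2}$ | $n\gg p\log p$ |
| $\mathcal F(p,d)$ | $n\gg d\log p+d^{3/2}$ | $n\gg d\log p$ |
| $d$ bounded | $n\gg\log p$ | $n\gg\log p$ |

We next consider one weight at a time. For equisum $\Sigma$, let $h=(h_i)$ be the diagonal of $\Sigma(I+\Sigma)^{-2}$.

**Theorem 2.** *There is an absolute constant $K$ such that, if $\Sigma\in\mathcal F(p,d)$ and $n\ge Kd\log p$, then for every $i$,*
$$\mathrm E\min\{1,|\tilde w_i/w_i-1|\}\le C\sqrt{d/n}.$$
*Suppose further that $\Sigma$ is equisum, $d\log p/n\to0$, and $ph_i/d$ is bounded away from zero. Then*
$$\frac{\sqrt n\,(\tilde w_i-1)}{\sqrt{ph_i+1/4}}\to N(0,1)\quad\text{in distribution}.$$

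The variance is the one attained by the maximum likelihood estimator $\hat w$ when $p$ is fixed. The condition on $h_i$ holds, for example, if the eigenvalues of $\Sigma$ are bounded away from zero and infinity.

One might expect the factor $\log p$ in the sample size to be unnecessary for a single weight. It is necessary, even for well-conditioned two-factor models.

**Theorem 3.** *There is an absolute constant $K'$ with the following property. For each $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that, if $p\to\infty$ and $n\le c_\varepsilon p\log p$, every sequence of positive estimators $\check w_1$ satisfies*
$$\liminf_{p\to\infty}\ \sup_{I\preceq\Sigma\preceq K'I}\mathrm P\Big(\max\Big\{\frac{\check w_1}{w_1},\frac{w_1}{\check w_1}\Big\}\ge p^{1/2-\varepsilon}\Big)\ge\frac12 .$$

On this class, $\|w\|_2^2\le w^\top\Sigma w=p$ and $\|\mathbf 1/w\|_2^2=w^\top\Sigma^2w\le K'p$. So the constant guess $\check w_1=1$ is always correct within a factor $\sqrt{K'p}$. Below a small multiple of $p\log p$, the data hardly improve this exponent. Above a large multiple, the relative error tends to zero by Theorem 2.

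The next lemma explains Definition 2. Its first two assertions are classical facts about the truncated exponential series [15, 18].

**Lemma 2.** *We have $|a_t|\le4/n$. Also, $\sum_ta_t=1$ and $\sum_ta_t^k=0$ for $2\le k\le n$. Consequently, every homogeneous complex polynomial of degree $1\le k\le n$ in the entries of $S_j-\Sigma$ has mean zero.*

*Proof.* Let $q(z)$ be the right side of (1). Since $(e^{-z}q(z))'=-e^{-z}z^n/n!$, for $|z|\le(n+1)/4$ we have
$$|1-e^{-z}q(z)|\le\frac{e^{|z|}|z|^{n+1}}{(n+1)!}\le\Big(\frac{e^{5/4}}4\Big)^{n+1}<1 .$$
Hence the zeros $-1/a_t$ lie outside this disc. The power sums follow by comparing coefficients in $\sum_t\log(1+a_tz)=z+O(z^{n+1})$.

A joint cumulant of order $l$ of entries of $S_j-\Sigma$ equals $\sum_ta_t^l$ times the corresponding cumulant for $xx^\top-\Sigma$. It therefore vanishes for $1\le l\le n$, and so do the moments of these orders. □

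## 4 Proofs

### 4.1 Preliminaries

In Sections 4.1–4.3, $\Sigma\in\mathcal F(p,d)$ is equisum. Write the data matrix as $Y\Sigma^{1/2}$, where $Y$ is an $n\times p$ standard normal matrix. We treat two cases together:

- Case I: $A=\operatorname{diag}(a_{1+j},\dots,a_{n+j})$, $\omega=1$ and $v=v^{(j)}$.
- Case II: $A=I/n$, $\omega=d^{1/4}$ and $v=\hat w$.

Put $G=Y^\top AY-I$ and $Z=\Sigma^{1/2}G\Sigma^{1/2}$, so that $\Sigma+Z$ is $S_j$ or $S$. Also put
$$Q=\lceil3\log(np)\rceil,\qquad\lambda=\sqrt Q+\omega,\qquad\tau=\sqrt{d/n},\qquad s=\sqrt{d/p}.$$
We assume $\lambda\tau\le1/4$, which implies $16dQ\le n$.

Write $\langle X\rangle_q=(\mathrm E|X|^q)^{1/q}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Let $Y'$ be an independent copy of $Y$. We use three standard facts, where $q\ge1$.

- (F1) Maurey–Pisier inequality [10]. A polynomial map $f$ into a finite-dimensional normed space satisfies $\langle\|f(Y)-\mathrm Ef(Y)\|\rangle_q\le\frac\pi2\langle\|Df(Y)Y'\|\rangle_q$.
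- (F2) Gaussian concentration [17]. A real 1-Lipschitz function satisfies $\langle f(Y)\rangle_q\le|\mathrm Ef(Y)|+C\sqrt q$.
- (F3) Chevet's inequality [17]. Fixed real matrices $L,L'$ satisfy $\mathrm E\|LYL'\|\le C(\|L\|_F\|L'\|+\|L\|\|L'\|_F)$.

**Lemma 3.** *Let $L$ be real with $p$ rows, $\|L\|\le2$ and $\|L\|_F^2\le n$. For $1\le q\le n$,*
$$\langle\|YL\|\rangle_q\le C\sqrt n,\qquad\langle\|L^\top GL\|\rangle_q\le C\sqrt{(\|L\|_F^2+q)/n}.$$

*Proof.* The first bound follows from (F2) and (F3). Also, (F2) gives $\langle\|YL\|_F\rangle_q\le\sqrt n\|L\|_F+C\sqrt q$.

Since $\mathrm EG=0$, (F1) bounds the second quantity by $\pi\langle\|L^\top Y^\top AY'L\|\rangle_q$. Condition on $Y$ and apply (F2) and (F3), treating the real and imaginary parts of $A$ separately. The conditional $L^q$ norm is at most $Cn^{-1}\{\|YL\|_F+(\|L\|_F+\sqrt q)\|YL\|\}$. Taking the $L^q$ norm in $Y$ completes the proof. □

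Let $H=I+\Sigma$ and $\|u\|_H=\|H^{1/2}u\|_2$. On $\mathbb C^p$ define the norms
$$|u|_*=\max\{\|u\|_\infty,\ s\|u\|_H\},\qquad N(u)=\max\{\|u\|_\infty,\ \omega p^{-1/4}\|u\|_4,\ \omega p^{-1/2}\|u\|_H\}.$$
We will measure the terms of the expansion by $N$ and their derivatives by $|\cdot|_*$. Since $\|u\|_4^2\le\|u\|_\infty\|u\|_2$,
$$N(u)\le|u|_*\le(\sqrt d/\omega)N(u).\tag{5}$$

Put $B=(\Sigma H^{-1})^{1/2}$. Then $\|B\|\le1$ and $\|Be_i\|_2^2\le\min(1,\sigma_{ii})\le s^2$, so $\|B\|_F^2\le d$. From $H^{-1}=I-B^2$ and $\|H^{-1}u\|_H\le\|u\|_2$ we get $|H^{-1}u|_*\le\|u\|_\infty+s\|u\|_2$. Thus, for vectors $y_1,\dots,y_l$ with $l\ge2$,
$$|H^{-1}(y_1\cdots y_l)|_*\le2|y_1|_*\|y_2\|_\infty\cdots\|y_l\|_\infty.\tag{6}$$
In Case II, the inequality $\|y_1y_2\|_2\le\|y_1\|_4\|y_2\|_4$ also gives
$$|H^{-1}(y_1\cdots y_l)|_*\le2N(y_1)\cdots N(y_l).\tag{7}$$

The vector $s^{-1}\Sigma^{1/2}H^{-1}e_i$ has length at most one. Let $B_i$ be $B$ with this column appended, and define $[M]=\max_i\|B_i^\top MB_i\|$. Since $\Sigma^{1/2}=BH^{1/2}$,
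$$|H^{-1}\Sigma^{1/2}M\Sigma^{1/2}u|_*\le[M]\,s\|u\|_H\le[M]\,|u|_*.\tag{8}$$

The derivative of $G$ in direction $U$ is $U^\top AY+Y^\top AU$. Let $\Lambda$ be the supremum of its $[\cdot]$-value over $\|U\|_F\le1$. Then $\Lambda\le Cn^{-1}\max_i\|YB_i\|$. A maximum of $p$ variables costs a factor $p^{1/Q}\le e$ in $L^Q$, so Lemma 3 gives
$$\langle\Lambda\rangle_Q\le\frac C{\sqrt n},\qquad\langle[G]\rangle_Q\le C\sqrt{\frac{d+Q}n}\le\frac{C\lambda\tau}{\omega}.\tag{9}$$

**Lemma 4.** *If a real-linear map $T:\mathbb R^{n\times p}\to\mathbb C^p$ satisfies $|TU|_*\le\|U\|_F$, then $\langle N(TY')\rangle_Q\le C\lambda$.*

*Proof.* The real and imaginary parts of each coordinate of $TY'$ are centered normal with variance at most one. Hence
$$\mathrm E\|TY'\|_\infty\le C\sqrt{\log p},\qquad\mathrm E\|TY'\|_4\le Cp^{1/4},\qquad\mathrm E\|TY'\|_2^2\le2p.$$
The map $H^{1/2}T$ has operator norm at most $1/s$, so $\mathrm E\|BH^{1/2}TY'\|_2^2\le2\|B\|_F^2/s^2\le2p$. Adding the last two bounds gives $\mathrm E\|TY'\|_H^2\le4p$. Thus $\mathrm EN(TY')\le C\lambda$. By (5), $N(TY')$ is 1-Lipschitz in $Y'$, and (F2) applies. □

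### 4.2 Expansion of the weights

Put $\phi(u)=u^2/(\mathbf 1+u)$ and
$$\Phi_z(u)=H^{-1}\{-zZ(\mathbf 1+u)+\phi(u)\}.$$
The vector $\mathbf 1+u$ solves the scaling equation for $\Sigma+zZ$ exactly when $u=\Phi_z(u)$. The formal solution $\sum_{k\ge1}u_kz^k$ is determined by $u_0=\mathbf 1$ and
$$Hu_k=-Zu_{k-1}+\sum_{l=2}^k(-1)^l\sum_{k_1+\dots+k_l=k}u_{k_1}\cdots u_{k_l}.\tag{10}$$
Here and below all $k_i\ge1$. Each $u_k$ is a homogeneous polynomial of degree $k$ in $Z$.

**Proposition 1.** *There are absolute constants $c_1,C_1$ such that, if $\lambda\tau\le c_1$, the following hold with $\eta=C_1\lambda\tau\le1/2$.*

*(a) For $1\le k\le Q$ and every $i$,*
$$\langle N(u_k)\rangle_{Q/k}\le\eta^k,\qquad\mathrm E|u_{k,i}-\mathrm Eu_{k,i}|\le C\eta^k/\lambda .$$

*(b) With probability at least $1-n^{-2}$,*
$$\Big\|v-\mathbf 1-\sum_{k=1}^Qu_k\Big\|_\infty\le C\eta^3e^{-Q}.$$

*Proof.* **Step 1: moments.** Let $J_k=\sup_{\|U\|_F\le1}|Du_k(Y)U|_*$. For $1\le k\le Q$ put
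$$\alpha_k=\langle N(u_k)\rangle_{Q/k},\qquad\gamma_k=\langle J_k\rangle_{Q/k},$$
and set $\alpha_0=1$, $\gamma_0=0$. Differentiating (10) and using (6) and (8), we get
$$J_k\le\Lambda|u_{k-1}|_*+[G]J_{k-1}+2\sum_{l\ge2}l\sum_{k_1+\dots+k_l=k}J_{k_1}N(u_{k_2})\cdots N(u_{k_l}).$$
Note that $|u_0|_*=\sqrt{2d}$. Hölder's inequality, (5) and (9) then yield
$$\gamma_k\le C\tau\alpha_{k-1}+C\lambda\tau\gamma_{k-1}+2\sum_{l\ge2}l\sum_{k_1+\dots+k_l=k}\gamma_{k_1}\alpha_{k_2}\cdots\alpha_{k_l}.\tag{11}$$
By (F1), and Lemma 4 applied conditionally on $Y$,
$$\alpha_k\le N(\mathrm Eu_k)+C\lambda\gamma_k.\tag{12}$$

In Case I, $\mathrm Eu_k=0$ by Lemma 2. In Case II, $\mathrm Eu_1=0$ and $\sqrt d/\omega=\omega$. For $k\ge2$, (5) and (7)–(10) give
$$N(\mathrm Eu_k)\le\mathrm E|u_k|_*\le C\lambda\tau\alpha_{k-1}+2\sum_{l\ge2}\ \sum_{k_1+\dots+k_l=k}\alpha_{k_1}\cdots\alpha_{k_l}.$$
Combine this with (11) and (12). In both cases, $\beta_k=\max(\alpha_k,\lambda\gamma_k)$ satisfies
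$$\beta_k\le C_0\lambda\tau\beta_{k-1}+C_0\sum_{l\ge2}l\sum_{k_1+\dots+k_l=k}\beta_{k_1}\cdots\beta_{k_l}$$
for an absolute constant $C_0\ge1$.

Take $C_1\ge32C_0^2$, large enough that also $\langle[G]\rangle_Q\le\eta$. Put $b_m=\sum_{k=1}^m\beta_k\eta^{-k}$, with $b_0=0$. We have $\sum_{l\ge2}lb^l\le4b^2$ for $0\le b\le1/4$. So if $b_{m-1}\le1/(8C_0)$, then
$$b_m\le\frac{1+b_{m-1}}{32C_0}+4C_0b_{m-1}^2\le\frac1{8C_0}.$$
By induction, $\beta_k\le\eta^k$ for $k\le Q$. This proves the first bound in (a). The second follows from (F1), applied to the coordinate $u_{k,i}$, and $\gamma_k\le\eta^k/\lambda$.

**Step 2: an exact solution.** By Markov's inequality, outside an event of probability $(Q+1)e^{-Q}$,
$$[G]\le e\eta,\qquad N(u_k)\le(e\eta)^k\quad(1\le k\le Q).$$
Put $r=1/(33e\eta)$, and take $c_1$ so small that $r\ge e^2$. The polynomial $u(z)=\sum_{k=1}^Qu_kz^k$ satisfies $N(u(z))\le1/32$ for $|z|\le r$.

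On this disc the function $u(z)-\Phi_z(u(z))$ is holomorphic. Its $|\cdot|_*$-norm is at most $C\sqrt d$ by (5), (6) and (8). By (10), its Taylor coefficients vanish through order $Q$. The Schwarz lemma gives
$$|u(1)-\Phi_1(u(1))|_*\le C\sqrt d\,r^{-Q-1}\le C\eta^3e^{-Q},\tag{13}$$
where we used $r^{-(Q-2)}\le e^{4-2Q}$ and $\sqrt d\le e^Q$.

If $\|u\|_\infty,\|u'\|_\infty\le1/16$, then
$$\phi(u)-\phi(u')=(u-u')\Big\{\mathbf 1-\frac{\mathbf 1}{(\mathbf 1+u)(\mathbf 1+u')}\Big\},$$
and the last factor has maximum norm below $1/7$. So on this set $\Phi_1$ has Lipschitz constant at most $[G]+2/7\le1/2$ in $|\cdot|_*$.

Consider the closed $|\cdot|_*$-ball about $u(1)$ whose radius is twice the right side of (13). For small $c_1$ it lies in this set, and $\Phi_1$ maps it into itself. The fixed point gives a solution $v^\circ$ of $(\Sigma+Z)v^\circ=\mathbf 1/v^\circ$. It satisfies the bound in (b), and $\|v^\circ-\mathbf 1\|_\infty\le1/16$.

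In Case II the iteration stays real. Thus $v^\circ$ is positive and equals $\hat w$.

**Step 3: identification in Case I.** Let $k=\min(p,\lceil10d\rceil)$. For each set of $k$ columns of $\Sigma^{1/2}$, apply Lemma 3 with $q=kQ$ and with $L$ an orthonormal basis of their span. There are at most $p^k\le e^q$ such sets. For small $c_1$, Markov's inequality shows that, outside an event of probability $e^{-Q}$,
$$|y^\top Zy|\le\tfrac12y^\top\Sigma y$$
for all real $y$ with at most $k$ nonzero entries. The quadratic form of $M=\operatorname{Re}S_j$ is then nonnegative on these vectors, and $0<M_{ii}\le3\sigma_{ii}/2$.

The vector $v^\circ$ solves (2). Let $v'$ be any solution of (2) with $\sum_iM_{ii}|v_i'|^2\le\sum_iM_{ii}|v_i^\circ|^2$. Put $\delta=v^\circ-v'$ and $V=\sum_i|\delta_i|^2/|v_i^\circ v_i'|$. Since $S_j\delta=-\delta/(v^\circ v')$ and $|\arg(v_i^\circ v_i')|\le\pi/3$,
$$\delta^*M\delta=\operatorname{Re}(\delta^*S_j\delta)\le-V/2.\tag{14}$$
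If $k=p$, then $M\succeq0$, and so $V=0$.

Suppose $k<p$. Then $d<p$, so $\operatorname{tr}\Sigma\le d$ and $\sum_iM_{ii}|v_i^\circ|^2\le2d$. We use the sampling argument behind the transfer principle of [9]. For real $y\ne0$, put $\Gamma=\sum_i\sqrt{M_{ii}}|y_i|$. Draw $k$ independent vectors, each equal to $\Gamma\operatorname{sign}(y_i)e_i/\sqrt{M_{ii}}$ with probability $\sqrt{M_{ii}}|y_i|/\Gamma$. Their average has at most $k$ nonzero entries, so the expectation of its quadratic form gives
$$0\le(1-1/k)\,y^\top My+\Gamma^2/k.$$
Apply this to the real and imaginary parts of $\delta$. By the Cauchy–Schwarz inequality and $k-1\ge9d$,
$$\delta^*M\delta\ge-\frac{2V}{k-1}\sum_iM_{ii}|v_i^\circ v_i'|\ge-\frac{4dV}{k-1}\ge-\frac49V.$$
With (14), this again forces $V=0$.

Hence $v^{(j)}=v^\circ$. The total exceptional probability is at most $(Q+2)e^{-Q}\le n^{-2}$. □

### 4.3 Upper bounds and proof of Theorem 2

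Since $\log n\le\log p+\sqrt{n/d}$,
$$dQ/n\le C\sqrt{d\log p/n}\qquad\text{if }n\ge d\log p.\tag{15}$$

Put $\ell=-H^{-1}(S-\Sigma)\mathbf 1$. Up to sign, $\ell_i$ is the centered average of $n$ independent copies of $(e_i^\top H^{-1}x)(\mathbf 1^\top x)$. The two factors are jointly normal, with variances $h_i\le d/p$ and $p$ and covariance $1/2$. Hence
$$\mathrm E\ell_i^2=\frac{ph_i+1/4}{n},\qquad\mathrm E\|\ell\|_\infty\le C\sqrt{\frac{d\log p}n},\tag{16}$$
where the second bound follows from Bernstein's inequality when $n\ge\log p$.

If $n\ge Kd\log p$ with $K$ large, then (15) shows that Proposition 1 applies in Case I to every shift $j$. The average of the $S_j$ is $S$, so the average of the corresponding vectors $u_1$ is $\ell$. Write $\tilde w=\mathbf 1+\ell+\varrho$. Let $\mathcal A$ be the event that (b) holds for all $j$. Then $\mathrm P(\mathcal A)\ge1-1/n$, and summing (a) over $k\ge2$ gives
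$$\mathrm E[\|\varrho\|_\infty1_{\mathcal A}]\le C\frac{dQ}n,\qquad\mathrm E[|\varrho_i|1_{\mathcal A}]\le C\sqrt{\frac dn}\sqrt{\frac{dQ}n}.\tag{17}$$

Equations (15)–(17) prove the first assertion of Theorem 2 and the upper bound in (3). For $n<Kd\log p$ that upper bound is trivial.

Under the further assumptions of Theorem 2, (17) shows that $\varrho_i$ is negligible relative to the standard deviation of $\ell_i$. The standardized third absolute moment of a product of two centered jointly normal variables is bounded by an absolute constant. The Berry–Esseen theorem for $\ell_i$ completes the proof of Theorem 2.

For the upper bound in (4), we may assume that its right side is small. Proposition 1 then applies in Case II, with $u_1=\ell$ and $\eta^2\le C(dQ+d^{3/2})/n$. The risk is at most $\mathrm E\|\ell\|_\infty+C\eta^2+n^{-2}$, and (15) and (16) give the bound. □

### 4.4 The minimax lower bound

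Put $\beta=d/(4p)$ and $\Sigma_0=\beta I+(1-\beta)\mathbf 1\mathbf 1^\top/p$. This matrix is equisum, and its diagonal entries are at most $3d/(4p)$. Let
$$\delta=\frac1{120}\min\Big\{1,\sqrt{\frac{d\log p}n}\Big\}.$$
For $j=1,\dots,p$, put $w^{(j)}=\mathbf 1+\delta e_j$, $r_j=\mathbf 1/w^{(j)}-\Sigma_0w^{(j)}$, and
$$\Sigma_j=\Sigma_0+\frac{r_j\mathbf 1^\top+\mathbf 1r_j^\top}{p+\delta}-\frac{r_j^\top w^{(j)}}{(p+\delta)^2}\mathbf 1\mathbf 1^\top .$$
Then $\Sigma_jw^{(j)}=\mathbf 1/w^{(j)}$. Since $\|r_j\|_2\le2\delta$,
$$\|\Sigma_0^{-1/2}\Sigma_j\Sigma_0^{-1/2}-I\|_F\le\frac{4\delta}{\sqrt{\beta p}}+\frac{4\delta}{\sqrt p}\le\frac{12\delta}{\sqrt d}\le\frac1{10}.$$
Therefore $\Sigma_j$ is positive definite, and $d(\Sigma_j)\le1.1(1+\delta)^2\cdot3d/4\le d$.

We have $t-\log(1+t)\le t^2$ for $|t|\le1/2$. So the Kullback–Leibler divergence of the sample under $\Sigma_j$ from that under $\Sigma_0$ is at most $72n\delta^2/d\le\alpha\log p$, with $\alpha=1/200$.

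The $p+1$ weight vectors are $\delta$-separated in the maximum norm. By [16, Theorem 2.5], under one of these models any given estimator has $\|\check w-w\|_\infty\ge\delta/2$ with probability at least
$$\frac{\sqrt p}{1+\sqrt p}\Big(1-2\alpha-\sqrt{\frac{2\alpha}{\log p}}\Big)\ge0.4 .$$
All weights are at most $1+\delta$, so $\mathcal R(\check w)\ge c\delta$. This completes the proof of (3). □

### 4.5 The bias of the sample weight

In view of (3), it remains to prove $\mathcal R(\hat w)\ge c\min(1,d^{3/2}/n)$. Let $\delta$ now be a small absolute constant, and put
$$D=\min\{d,(\delta n)^{2/3}\},\qquad b=D^{3/2}/n\le\delta.$$
It suffices to show $\mathcal R(\hat w)\ge cb$.

If $n\log p\ge\delta^2D^2$, then $\sqrt{d\log p/n}\ge\delta b$, and (3) gives the claim. So assume $n\log p<\delta^2D^2$. As $n\ge D^{3/2}/\delta$, we get $\log p<\delta^3\sqrt D$. For small $\delta$ it follows that
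$$D\ge c\delta^{-6},\qquad Q\le\sqrt D,\qquad\sqrt{D/n}\le2\delta b.\tag{18}$$

We first compute $\mathrm Eu_2$ in Case II. For symmetric $M$, Wick's formula gives $\mathrm E[ZMZ]=n^{-1}\{\Sigma M\Sigma+\operatorname{tr}(M\Sigma)\Sigma\}$. Also $u_2=H^{-1}(ZH^{-1}Z\mathbf 1+\ell^2)$ and $H^{-1}\mathbf 1=\mathbf 1/2$. By (16),
$$\mathrm Eu_2=\frac pnH^{-1}h+\frac{3+4\operatorname{tr}(\Sigma H^{-1})}{8n}\mathbf 1 .\tag{19}$$

We now choose $\Sigma$ so that the first row of $H^{-1}$ is aligned with the variation of $h$. Let $m$ be the largest integer with $6(2m+3)\le D$, and put $q=2m+2$. Split $\{3,\dots,q\}$ into sets $I_1,I_2$ of size $m$. In $\mathbb R^q$, let
$$f=\frac{e_1-e_2}{\sqrt2},\qquad g=\frac{\mathbf 1_{I_1}-\mathbf 1_{I_2}}{\sqrt{2m}},$$
and let $\Pi$ be the orthogonal projection onto the vectors supported on $I_2$ with sum zero. Define
$$P=\tfrac12I+\tfrac14(\Pi+fg^\top+gf^\top),\qquad\Sigma^\circ=P^{-1}-I.$$
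Then $\Sigma^\circ$ is equisum, with eigenvalues in $\{1/3,1,3\}$, and
$$\Sigma^\circ(I+\Sigma^\circ)^{-2}=P-P^2=\tfrac14I-\tfrac1{16}(\Pi+ff^\top+gg^\top).$$
The diagonal $h^\circ$ of this matrix satisfies $g^\top h^\circ=(m-1)/(16\sqrt{2m})$. Therefore
$$(Ph^\circ)_1=\frac{h_1^\circ}2+\frac{g^\top h^\circ}{4\sqrt2}\ge\frac{m-1}{128\sqrt m}.$$

Put $k=\lfloor p/(q+1)\rfloor$ and $k'=p-kq\ge k$. Take
$$\Sigma=\Big(\Sigma^\circ\otimes\frac{\mathbf 1_k\mathbf 1_k^\top}k\Big)\oplus\frac{\mathbf 1_{k'}\mathbf 1_{k'}^\top}{k'}.$$
This matrix is positive semi-definite and equisum. Its kernel is orthogonal to $\mathbf 1$, so it is strictly copositive. Moreover $p\sigma_{ii}\le3p/k\le6(q+1)\le D$, so $\Sigma\in\mathcal F(p,D)$. Since $(H^{-1}h)_1=(Ph^\circ)_1/k$ and $p/k\ge2m$, equation (19) gives $\mathrm Eu_{2,1}\ge c_0b$, with $c_0\in(0,1)$ independent of $\delta$.

Apply Proposition 1 with $D$ in place of $d$. By (18), $\lambda\asymp D^{1/4}$ and $\eta^2\asymp b$. If $\mathcal A$ is the event in (b), then
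$$\mathrm E\big[|\hat w_1-1-\mathrm Eu_{2,1}|\,1_{\mathcal A}\big]\le C\Big(\frac\eta\lambda+\frac{\eta^2}\lambda+\eta^3\Big)\le C\sqrt\delta\,b,$$
with $C$ independent of $\delta$. For small $\delta$, Markov's inequality gives $\mathrm P(\hat w_1-1\ge c_0b/2)\ge1/2$. Theorem 1 is proved. □

### 4.6 Proof of Theorem 3

We compare two priors, as is usual in functional estimation [2]. They differ by an oscillating function of the kind used in deconvolution [4]. Throughout, $p$ is large, $m=\lfloor(p-1)/2\rfloor$ and $T=\varepsilon(\log p)/10$.

**Step 1: the priors.** Let $F(y)=(\sqrt{y^2+4}-y)/2$, the positive root of $1/F-F=y$. Note that $-1<F'<0$. The function $f(y)=yF(y)=1-F(y)^2$ increases to one, has at most quadratic growth, and satisfies
$$f'''(y)=24(y^2+4)^{-5/2}=\frac{24}{\Gamma(5/2)}\int_0^\infty t^{3/2}e^{-4t-ty^2}\,dt.$$
Fix a normal density $\pi_0$ with variance one and mean so large that $\int f\pi_0>0$. Put $\kappa=(\int f\pi_0)^{-1/2}$ and
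$$\Delta(y)=-\frac{c_2}{T^3}\frac{d^3}{dy^3}\big(e^{-y^2}\cos Ty\big).$$
For a small absolute constant $c_2$, we have $|\Delta|\le\pi_0$ for all $T\ge1$. Hence $\pi_\pm=\pi_0\pm\Delta$ are probability densities bounded by $2\pi_0$.

Integrating by parts three times,
$$b:=\int f\Delta=\frac{c}{T^3}\int_0^\infty\frac{t^{3/2}}{\sqrt{1+t}}\exp\Big(-4t-\frac{T^2}{4(1+t)}\Big)dt\ge\frac{c\,e^{-5T}}{T^3}.$$
For the inequality, restrict the integral to $[T,T+1]$. In particular,
$$\sqrt m\,b/p^{1/2-\varepsilon}\to\infty.\tag{20}$$

Take disjoint sets $I_1,I_2\subset\{2,\dots,p\}$ of size $m$. Under the prior $\mathrm P_+$, draw independent $\theta_i$ from $\pi_+$ for $i\in I_1$ and from $\pi_-$ for $i\in I_2$. Under $\mathrm P_-$, exchange the two densities. Put $\mu_i=\kappa\theta_i/\sqrt m$ and
$$g_1=e_1+\sum_{i\in I_1}\mu_ie_i,\qquad g_2=-e_1+\sum_{i\in I_2}\mu_ie_i,\qquad\Sigma=I+g_1g_1^\top+g_2g_2^\top.$$
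By Chebyshev's inequality, under either prior $\sum_i\mu_i^2\le C$ with probability tending to one. On this event, $I\preceq\Sigma\preceq K'I$ for an absolute constant $K'$.

**Step 2: separation of the weights.** Let $t_a=g_a^\top w$ for $a=1,2$. The equation $\Sigma w=\mathbf 1/w$ gives
$$w_i=F(\mu_it_a)\quad(i\in I_a),\qquad 1/w_1-w_1=t_1-t_2 .$$
Define $\Psi_a(t)=t-\sum_{i\in I_a}\mu_iF(\mu_it)$. Then $\Psi_1(t_1)=w_1$ and $\Psi_2(t_2)=-w_1$. On the event above, $1\le\Psi_a'\le C$. Put $t_*=\sqrt m/\kappa$. By the mean value theorem, there are $l_1,l_2\in[1,C]$ with
$$\frac1{w_1}-\Big(1+\frac1{l_1}+\frac1{l_2}\Big)w_1=\frac{\Psi_2(t_*)}{l_2}-\frac{\Psi_1(t_*)}{l_1}.\tag{21}$$
The choice of $\kappa$ gives
$$\Psi_a(t_*)=-\frac\kappa{\sqrt m}\sum_{i\in I_a}\Big\{f(\theta_i)-\int f\pi_0\Big\}.$$
So under $\mathrm P_\pm$,
$$\Psi_1(t_*)=\mp\kappa\sqrt m\,b+O_{\mathrm P}(1),\qquad\Psi_2(t_*)=\pm\kappa\sqrt m\,b+O_{\mathrm P}(1).$$
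The left side of (21) lies between $-3w_1$ and $1/w_1$. By (20), with probability tending to one,
$$w_1\le p^{-1/2+\varepsilon}\ \text{ under }\mathrm P_+,\qquad w_1\ge p^{1/2-\varepsilon}\ \text{ under }\mathrm P_-.\tag{22}$$

**Step 3: the samples are indistinguishable.** Write the data matrix as $\xi_1g_1^\top+\xi_2g_2^\top+Y$, where $\xi_1,\xi_2\in\mathbb R^n$ and $Y$ are independent and standard normal. Revealing $\xi_1$ and $\xi_2$ can only increase the total variation distance between the two marginal laws of the data.

Given $\xi_1$ and $\xi_2$, the columns are independent. Those outside $I_1\cup I_2$ have the same law under both priors. Column $i\in I_a$ is equivalent to an independent ancillary vector together with one observation of $\theta_i$, under normal noise of variance $m/(\kappa^2\|\xi_a\|_2^2)$.

Take $c_\varepsilon=\varepsilon^2/(9600\kappa^2)$. With probability tending to one, $\|\xi_a\|_2^2\le2c_\varepsilon p\log p$ for $a=1,2$. Since $m\ge p/3$, both noise variances are then at least
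$$\nu=\frac{1600}{\varepsilon^2\log p}=\frac{16\log p}{T^2}.$$
For large $p$, $\nu\le1$. Let $\varphi_\nu$ be the $N(0,\nu)$ density. Extra noise cannot increase total variation, so each column contributes at most $\|\Delta*\varphi_\nu\|_{L^1}$.

Completing the square gives
$$\big\|(e^{-y^2+\mathrm iTy})*\varphi_{\nu/2}\big\|_{L^1}=\sqrt\pi\exp\Big(-\frac{T^2\nu}{4(1+\nu)}\Big)\le\sqrt\pi\,p^{-2}.$$
Write $\varphi_\nu=\varphi_{\nu/2}*\varphi_{\nu/2}$ and move the three derivatives in $\Delta$ onto the second factor. This gives
$$\|\Delta*\varphi_\nu\|_{L^1}\le C(T^2\nu)^{-3/2}p^{-2}\le Cp^{-2}.$$
Summing over the $2m$ columns, the total variation distance tends to zero. Therefore
$$\mathrm P_+(\check w_1\ge1)+\mathrm P_-(\check w_1<1)\ge1-o(1).$$
Together with (22) and the eigenvalue bound of Step 1, this proves the theorem. □

## 5 Discussion

For normal data, the sample size needed to estimate every objective weight is of order $d\log p$. It depends on the number of variables only logarithmically, unless some variable is weakly correlated with the index. The sample weight can need much more, because the variances of many coordinates accumulate into the bias of one, as (19) shows.

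Several questions remain. Theorems 2 and 3 locate the transition for one weight up to a constant factor, and we do not know whether a sharp constant exists. Lemma 2 does not use normality, but our moment bounds do, so heavy-tailed data need another argument. Finally, we have not studied the computation of $\tilde w$ or its performance at moderate sample sizes.
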